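\documentclass[leqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\def\D{\mathbb{D}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\M{\mathfrak{M}}
\def\Ai{\mathrm{Ai}}
\def\x{\boldsymbol{x}}

\title{\bf Cores of Dirichlet forms on configuration spaces:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random point field whose correlation functions are locally in $L^p$, $p>1$, and whose gradient form closes to a quasi-regular Dirichlet form. A theorem of Osada and Tanemura states that the bounded cylinder functions and the polynomials are both cores of this form. We give a short elementary proof of the first assertion. The second is false in this generality, as a mixed Poisson field shows. Under the same hypotheses, we prove that the polynomials are a core if and only if their closure is a Dirichlet form. This is the case when the square root of the number of particles in each ball has an exponential moment, and no smaller power suffices. The condition holds for the sine and Airy fields with $\beta=2$, so the application to random matrix theory is unaffected.
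\end{abstract}

\section{Introduction.}

The eigenvalues of a large matrix from the Gaussian unitary ensemble have two basic local limits, one in the bulk of the spectrum and one at its soft edge. These are the determinantal random point fields $\mu_{\sin}$ and $\mu_{\Ai}$ on $\R$ with kernels
\[
K_{\sin}(x,y)=\frac{\sin(x-y)}{\pi(x-y)},\qquad
K_{\Ai}(x,y)=\frac{\Ai(x)\Ai'(y)-\Ai'(x)\Ai(y)}{x-y},
\]
see \cite{Meh,Sos}. A natural time evolution of the $N$ eigenvalues is Dyson's model \cite{Dys},
\[
dX_j(t)=dB_j(t)+\sum_{k\ne j}\frac{dt}{X_j(t)-X_k(t)},\qquad 1\le j\le N.
\]

For $\star\in\{\sin,\Ai\}$, infinite particle dynamics reversible for $\mu_\star$ have been obtained in two ways. Limits of space-time correlation functions give a process $\Xi_\star$ \cite{Spo,PS,KT}. Closing the gradient form on local smooth functions gives a diffusion $\widehat\Xi_\star$ \cite{O13a,O13b}. The Dirichlet form of $\Xi_\star$ can be computed on polynomials in linear statistics, so a comparison of the two processes calls for approximating local smooth functions by polynomials.

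Osada and Tanemura \cite[Theorem 3.1]{OT} stated such a result for every random point field satisfying the conditions (A.0) and (A.1) recalled in Section 3. Their theorem says that the set $\cP_0$ of bounded cylinder functions and the set $\cP$ of polynomials are both cores. Assuming (A.0) and (A.1), we prove the following.

\smallskip
\noindent (i) $\cP_0$ is a core, as stated in \cite{OT}.

\smallskip
\noindent (ii) $\cP$ need not be a core, or even dense in $L^2$. \emph{Thus this half of the theorem cannot be proved as stated.}

\smallskip
\noindent (iii) $\cP$ is a core exactly when its closure is a Dirichlet form. A tail condition (A.2) on the number of particles is sufficient for this. The exponent in (A.2) is optimal, and $\mu_{\sin}$ and $\mu_{\Ai}$ satisfy the condition.

\smallskip
From \cite{OT} we keep the plan of bounding the number of particles and then approximating in finite dimensions. The argument there uses a nonlocal cut-off built by ordering the particles, with an estimate imported from \cite{O96}. It continues with a truncated M\"obius expansion, mollified Bernstein polynomials for each term, and a passage from Lebesgue measure to the random point field. Here the cut-off is a function of one linear statistic and is estimated by the chain rule. The finite-dimensional step is a single application of the Weierstrass theorem. Both estimates are pointwise, so neither involves the measure. Together they give (i), and they reduce the sufficiency of (A.2) to the approximation of one function of one real variable.

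\section{Preliminaries}

Our notation follows \cite{OT}. The particles move in a set $S\subset\R^d$ which is the closure of its interior, assumed connected. Put $B_r=\{x\in\R^d:|x|<r\}$ and $S_r=S\cap B_r$. Let $\M$ be the space of Radon measures $\xi=\sum_i\delta_{x_i}$ on $S$, with the vague topology. We write $\xi_A=\xi(\cdot\cap A)$ and $\langle\phi,\xi\rangle=\int\phi\,d\xi$.

For a function $f$ on $\M$ and $k\ge0$, set $\check f_k(x_1,\dots,x_k)=f(\sum_{i=1}^k\delta_{x_i})$. The space $\cD_\infty$ of \emph{local smooth} functions consists of those $f$ such that $f(\xi)=f(\xi_K)$ for some compact $K\subset S$ and each $\check f_k$ is smooth, that is, the restriction to $S^k$ of a $C^\infty$ function on $(\R^d)^k$. If $f,g\in\cD_\infty$ depend only on $\xi_K$, $K\subset S_r$, and $\xi_{S_r}=\sum_{i=1}^k\delta_{x_i}$, put
\[
\D(f,g)(\xi)=\frac12\sum_{i=1}^k
(\nabla_i\check f_k\cdot\nabla_i\check g_k)(x_1,\dots,x_k).
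\]
This does not depend on $r$. We shall work with the pointwise seminorm
\[
|f|_1=\{f^2+\D(f,f)\}^{1/2},
\]
which is a function on $\M$. Given a probability measure $\mu$ on $\M$, let
\[
\cE^\mu(f,g)=\int_\M\D(f,g)\,d\mu,\qquad
\|f\|_1^2=\int_\M|f|_1^2\,d\mu,\qquad
\cD^\mu_\infty=\{f\in\cD_\infty:\|f\|_1<\infty\}.
\]
The sets $\cP$ and $\cP_0$ consist of the functions
\begin{equation}\label{pol}
F(\xi)=Q(\langle\phi_1,\xi\rangle,\dots,\langle\phi_\ell,\xi\rangle),
\qquad \phi_1,\dots,\phi_\ell\in C_0^\infty(\R^d),
\end{equation}
where $Q$ is a polynomial for $\cP$, and $Q\in C_b^\infty(\R^\ell)$ for $\cP_0$.

Osada \cite{O96} constructed interacting Brownian motions from local smooth functions, while Yoshida \cite{Y} and Albeverio, Kondratiev and R\"ockner \cite{AKR1,AKR2} worked with $\cP_0$. The comparison of the resulting domains was taken up in \cite{OT}. By a \emph{core} we mean a subspace of the domain that is dense for $\|\cdot\|_1$. Other terminology on Dirichlet forms is that of \cite{FOT,MR92}.

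\section{Main results.}

The $n$-correlation function $\rho^n$ of $\mu$ is the Lebesgue density of its $n$-th factorial moment measure. In particular,
\begin{equation}\label{cor}
\int_{S_r^n}\rho^n\,dx_1\cdots dx_n=n!\int_\M\binom{\xi(S_r)}{n}\,d\mu .
\end{equation}
The hypotheses of \cite{OT} are these.

\medskip
\noindent (A.0)\quad All the $\rho^n$ exist, and $\rho^n\in L^p(S_r^n)$ for all $r\in\N$, for some $1<p\le\infty$.

\medskip
\noindent (A.1)\quad The form $(\cE^\mu,\cD_\infty^\mu)$ has a closure $(\cE^\mu,\cD^\mu)$ on $L^2(\M,\mu)$, which is a quasi-regular Dirichlet form.

\medskip
By (A.0) and \eqref{cor}, each $\xi(S_r)$ has moments of all orders. This is our only use of (A.0). If $F\in\cP\cup\cP_0$, then $|F|_1\le C(1+\xi(S_r))^k$ for some $C,k,r$, so $|F|_1$ has moments of all orders too. Hence $\cP$ and $\cP_0$ lie in $\cD^\mu_\infty$. Their closures in $\cD^\mu$ are denoted by $\cP^\mu$ and $\cP_0^\mu$. We introduce one more condition.

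\medskip
\noindent (A.2)\quad For each $r\in\N$ there is $c>0$ such that
$\int_\M\exp\{c\sqrt{\xi(S_r)}\}\,d\mu<\infty$.

\medskip
In the Stieltjes moment problem, a bound of this type is known as Hardy's condition.

\begin{thm}\label{th:main}
Assume {\rm (A.0)} and {\rm (A.1)}.
\begin{itemize}
\item[{\rm (1)}] $(\cE^\mu,\cP_0^\mu)=(\cE^\mu,\cD^\mu)$.
\item[{\rm (2)}] $(\cE^\mu,\cP^\mu)=(\cE^\mu,\cD^\mu)$ if and only if $(\cE^\mu,\cP^\mu)$ is a Dirichlet form.
\item[{\rm (3)}] If {\rm (A.2)} also holds, then
$(\cE^\mu,\cP^\mu)=(\cE^\mu,\cP_0^\mu)=(\cE^\mu,\cD^\mu)$.
\end{itemize}
\end{thm}

Theorem 3.1 of \cite{OT} asserts the conclusion of (3) without (A.2). The next result shows that (A.2) can neither be dropped nor be weakened to a smaller power.

\begin{thm}\label{th:ex}
Let $S=\R^d$ and $0<\gamma<1/2$. There is a translation invariant $\mu$ satisfying {\rm (A.0)}, {\rm (A.1)} and
\begin{equation}\label{gamma}
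\int_\M\exp\{\xi(S_r)^\gamma\}\,d\mu<\infty\qquad\text{for all } r\in\N,
\end{equation}
such that $\cP$ is not dense in $L^2(\M,\mu)$. In particular, $\cP^\mu\ne\cD^\mu$.
\end{thm}

The gap in \cite{OT} is at the estimate $\|f-f_{[m]}\|_1<\varepsilon$, numbered (4.23) in the arXiv version, where $f_{[m]}$ is the M\"obius expansion of $f$ truncated at order $m$. The cut-off level $a_r$ is chosen there for the function $f-f_{[m]}$, and so depends on $m$, while $m\ge a_r$ is required at the same time.

We now return to random matrices.

\begin{cor}\label{c:rm}
Let $\star\in\{\sin,\Ai\}$. Then $\cP$ is a core of $(\cE^{\mu_\star},\cD^{\mu_\star})$. Hence every closed form on $L^2(\M,\mu_\star)$ that extends $(\cE^{\mu_\star},\cP)$ also extends $(\cE^{\mu_\star},\cD^{\mu_\star})$.
\end{cor}

\begin{proof}
Condition (A.1) for $\mu_\star$ is proved in \cite{O13a,O13b}. The kernel $K_\star$ is continuous and nonnegative definite, so Hadamard's inequality gives
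$\rho^n=\det[K_\star(x_i,x_j)]\le\prod_iK_\star(x_i,x_i)$. This yields (A.0). By \eqref{cor} it also yields
\[
\int_\M2^{\xi(S_r)}\,d\mu_\star
=\sum_{n=0}^\infty\int_\M\binom{\xi(S_r)}{n}\,d\mu_\star
\le\exp\int_{S_r}K_\star(x,x)\,dx<\infty .
\]
Thus (A.2) holds, and Theorem \ref{th:main} (3) applies.
\end{proof}

The Dirichlet form of $\Xi_\star$ agrees with $\cE^{\mu_\star}$ on $\cP$ by \cite[Proposition 7.2]{KT}. It therefore extends the form of $\widehat\Xi_\star$, and we recover \cite[Corollary 3.2]{OT}.

\section{Proof of Theorem \ref{th:main}.}

Given $r\in\N$, choose $\psi\in C_0^\infty(B_{r+2})$ with $0\le\psi\le1$, $|\nabla\psi|\le1$, and $\psi=1$ on $B_r$. Our cut-off will be a function of
\[
R(\xi)=\langle\psi^2,\xi\rangle^{1/2}.
\]
Note that $R^2\in\cP$ and that
\begin{equation}\label{R}
\xi(S_r)\le R(\xi)^2\le\xi(S_{r+2}).
\end{equation}

\begin{lem}\label{l:cut}
Let $v(s)=u(s^2)$ with $u\in C^\infty(\R)$, and let $f\in\cD_\infty$. Then $v(R)f\in\cD_\infty$ and
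\[
|v(R)f|_1\le\{|v(R)|+|v'(R)|\}\,|f|_1 .
\]
\end{lem}

\begin{proof}
The function $v(R)=u(\langle\psi^2,\xi\rangle)$ is local and smooth, and
\[
\D(v(R),v(R))=2u'(R^2)^2\langle\psi^2|\nabla\psi|^2,\xi\rangle
\le2R^2u'(R^2)^2\le v'(R)^2 .
\]
Now use the Leibniz rule and the triangle inequality.
\end{proof}

Next we treat a bounded number of particles. We use the Weierstrass theorem in its $C^1$ form: on a bounded set, a smooth function on $\R^n$ can be uniformly approximated by polynomials, together with its first derivatives. Symmetrizing the polynomials and passing to power sums is classical; see \cite[Section 3.1]{BDOT} for a fixed number of particles and the uniform norm. To let the number vary, and to obtain test functions with compact support, we add a cemetery point.

\begin{lem}\label{l:fin}
Let $f\in\cD_\infty$ satisfy $f(\xi)=f(\xi_K)$ for a compact $K\subset S_r$. For any $m\in\N$ and $\varepsilon>0$ there is $F\in\cP$, of the form \eqref{pol} with all $\phi_j\in C_0^\infty(B_r)$, such that
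\[
|f-F|_1\le\varepsilon\quad\text{on }\{\xi:\xi(S_r)\le m\}.
\]
\end{lem}

\begin{proof}
Fix $o\in\R^d$ with $|o|>r$, put $L=S_r\cup\{o\}$, and define
\[
g(\x)=f\Big(\sum_{i:\,x_i\ne o}\delta_{x_i}\Big),\qquad \x=(x_1,\dots,x_m)\in L^m .
\]
The set $L^m$ consists of $2^m$ pieces at positive distance from each other, and on each piece $g$ is one of the $\check f_k$. So $g$ is the restriction of a smooth function on $(\R^d)^m$. (If $S=\R^d$, it is just $\check f_m$.) For such a restriction $h$, let $\|h\|_*$ be the supremum of $|h(\x)|$ and $|\nabla_ih(\x)|$ over $\x\in L^m$ and those $i$ with $x_i\neq o$. By the Weierstrass theorem there is a polynomial $q$ with $\|g-q\|_*$ as small as we wish. Averaging over permutations of $x_1,\dots,x_m$, we may take $q$ symmetric.

Choose $\theta\in C_0^\infty(B_r)$ with $\theta=1$ on $K$, and set
\[
T_ih=\theta(x_i)\,h+(1-\theta(x_i))\,h|_{x_i=o},\qquad T=T_1\cdots T_m .
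\]
Each $T_i$ is bounded for $\|\cdot\|_*$. Moreover $T_ig=g$, because $g=g|_{x_i=o}$ whenever $x_i\notin K$. Hence $g-Tq=T(g-q)$, and we can choose $q$ so that
\begin{equation}\label{Tq}
\|g-Tq\|_*\le\varepsilon/\sqrt{1+m}.
\end{equation}

For functions $w_1,\dots,w_k$ on $\R^d$, let $[w_1,\dots,w_k]$ be the sum of $w_1(x_{i_1})\cdots w_k(x_{i_k})$ over distinct $i_1,\dots,i_k\in\{1,\dots,m\}$. Being symmetric, $q$ is a linear combination of brackets $[p_1,\dots,p_m]$ of monomials. The operator $T$ replaces each $p_j$ by $p_j(o)+\theta\cdot(p_j-p_j(o))$, which lies in the algebra $\cA=\R+C_0^\infty(B_r)$. The identity
\[
[w_1,\dots,w_k,w]=[w_1,\dots,w_k]\,[w]-\sum_{j=1}^k[w_1,\dots,w_jw,\dots,w_k]
\]
shows by induction that every bracket with entries in $\cA$ is a polynomial in the sums $[w]$, $w\in\cA$. Since $[1]=m$, we obtain $Tq=Q([\phi_1],\dots,[\phi_\ell])$ with a polynomial $Q$ and $\phi_j\in C_0^\infty(B_r)$. Define $F$ by \eqref{pol}.

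If $\xi_{S_r}=\sum_{i=1}^k\delta_{x_i}$ with $k\le m$, then
\[
(f-F)(\xi)=(g-Tq)(x_1,\dots,x_k,o,\dots,o),
\]
because $\phi_j(o)=0$. The lemma now follows from \eqref{Tq}.
\end{proof}

The last lemma is needed only for part (3). It is a classical case of Bernstein's weighted approximation problem (see \cite{Lub}), and we include a proof.

\begin{lem}\label{l:one}
Let $v\in C_0^\infty(\R)$ be real and even, and let $a,\delta>0$. There is a real even polynomial $p$ such that
\[
|v(s)-p(s)|+|v'(s)-p'(s)|\le\delta e^{a|s|},\qquad s\in\R .
\]
\end{lem}

\begin{proof}
Consider the Banach space of complex $C^1$ functions with finite norm $\|w\|=\sup_s(|w(s)|+|w'(s)|)e^{-a|s|}$, and let $V$ be the closure of the polynomials. For $t\in\R$ put $e_{k,t}(s)=s^ke^{its}$. From $|s|^ke^{-a|s|}\le k!\,a^{-k}$ we get $\|e_{k,t}\|\le(1+|t|+a)\,k!\,a^{-k}$. Hence the series
\[
e_{k,t+\tau}=\sum_{n=0}^\infty\frac{(i\tau)^n}{n!}\,e_{k+n,t}
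\]
converges absolutely in norm for $|\tau|<a$. Starting from $t=0$ and taking steps shorter than $a$, we find that $e_{k,t}\in V$ for all $k$ and $t$. The series also shows that $e_{0,t}$ is norm continuous in $t$. Fourier inversion gives $v=\int\hat v(t)e_{0,t}\,dt$ with $\hat v$ rapidly decreasing, so $v\in V$. Finally, taking the real even part of a polynomial does not increase its distance from $v$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:main}.}
Let $f\in\cD^\mu_\infty$ and $\varepsilon>0$. Take a compact $K$ with $f(\xi)=f(\xi_K)$, and $r\in\N$ with $K\subset S_r$. Choose $u\in C_0^\infty(\R)$ with $u=1$ on $[0,1]$ and $u=0$ on $[2,\infty)$, and put $v_n(s)=u(s^2/n)$. Since $v_n(s)=v_1(s/\sqrt n)$, there is a constant $C$, depending only on $u$, with $1+|v_n|+|v_n'|\le C$ for all $n\in\N$.

Lemma \ref{l:cut}, applied to $1-v_n$, gives
\[
|f-v_n(R)f|_1\le C\,{\bf 1}_{\{R^2>n\}}\,|f|_1 .
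\]
By dominated convergence we can fix $n$ with $\|f-v_n(R)f\|_1\le\varepsilon$. Take $F$ from Lemma \ref{l:fin} with $m=2n$. Then Lemma \ref{l:cut} and \eqref{R} give
\[
|v_n(R)(f-F)|_1\le C\,{\bf 1}_{\{R^2\le 2n\}}\,|f-F|_1\le C\varepsilon .
\]
Therefore
\begin{equation}\label{G}
\|f-G\|_1\le(1+C)\varepsilon,\qquad\text{where } G=v_n(R)F .
\end{equation}
It remains to place $G$ in $\cP_0$ or in $\cP^\mu$.

\smallskip
(1) Where $v_n(R)\ne0$, the linear statistics in $F$ satisfy $|\langle\phi_j,\xi\rangle|\le2n\sup|\phi_j|$. So the polynomial $Q$ defining $F$ can be replaced by a function in $C_0^\infty(\R^\ell)$ without changing $G$. Thus $G\in\cP_0$.

\smallskip
(2) Necessity is immediate from (A.1). Conversely, suppose that $(\cE^\mu,\cP^\mu)$ is a Dirichlet form. The domain of a Dirichlet form is stable under normal contractions, and its bounded elements form an algebra \cite[Theorems 1.4.1 and 1.4.2]{FOT}. Since $\cP$ contains $1$, $R^2$ and $F$, the space $\cP^\mu$ contains $u(R^2/n)$, $(-M)\vee F\wedge M$, and their product, for every $M>0$. As just seen, $F$ is bounded where $v_n(R)\neq0$, so this product equals $G$ for large $M$.

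\smallskip
(3) By (A.2) and \eqref{R}, $e^{aR}\in L^4(\M,\mu)$ for some $a>0$. Also $|F|_1\in L^4(\M,\mu)$. For $\delta>0$ take $p$ from Lemma \ref{l:one} with $v=v_n$. As $p$ is even, $p(R)F\in\cP$. Lemma \ref{l:cut} and the Schwarz inequality give
\[
\|G-p(R)F\|_1\le\delta\,\|e^{aR}\|_{L^4(\M,\mu)}\,\big\||F|_1\big\|_{L^4(\M,\mu)} .
\]
Letting $\delta\to0$, we conclude that $G\in\cP^\mu$.
\qed

\section{Proof of Theorem \ref{th:ex}.}

Correlation functions of rapid growth need not determine a random point field \cite{Len}. Our example rests on the same phenomenon. We randomize the intensity of a Poisson field by one of the classical moment-indeterminate laws that go back to Stieltjes \cite{Sti}.

Fix $\alpha\in(\gamma,1/2)$. Let $\Pi_z$ be the Poisson field on $\R^d$ with intensity $z\,dx$, and set
\[
\mu=\int_0^\infty\Pi_z\,\lambda(dz),\qquad
\lambda(dz)=\frac1Z\exp\{-z^\alpha\cos\pi\alpha\}\,dz,
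\]
where $Z$ makes $\lambda$ a probability measure on $(0,\infty)$. Then $\mu$ is translation invariant, and $\rho^n$ is the finite constant $\int z^n\lambda(dz)$. So (A.0) holds.

Let $b$ be the volume of $S_r$. Markov's inequality gives $\Pi_z(\xi(S_r)\ge k)\le e^{(e-1)bz-k}$, which is at most $e^{-k/2}$ if $bz\le k/4$. Hence
\[
\mu(\xi(S_r)\ge k)\le e^{-k/2}+\lambda(\{z:bz>k/4\})\le c_1e^{-c_2k^\alpha}
\]
with $c_1,c_2>0$ independent of $k$. This proves \eqref{gamma}.

For (A.1) we use the following known result. If $\mu$ is a mixed Poisson field on $\R^d$ with $\int z^2\lambda(dz)<\infty$, then $(\cE^\mu,\cP_0)$ is closable, and its closure is a quasi-regular Dirichlet form on $\M$. See \cite{AKR1,MR00}, or \cite[Propositions 3.1, 3.2 and Section 4.2]{Roc}. Now \eqref{G} and the fact that $G\in\cP_0$ were obtained without (A.1), so $\cP_0$ is $\|\cdot\|_1$-dense in $\cD^\mu_\infty$. Suppose that $f_n\in\cD_\infty^\mu$ is $\cE^\mu$-Cauchy and tends to $0$ in $L^2(\M,\mu)$. Choose $g_n\in\cP_0$ with $\|f_n-g_n\|_1\to0$. Closability on $\cP_0$ gives $\cE^\mu(g_n,g_n)\to0$, and hence $\cE^\mu(f_n,f_n)\to0$. Thus $(\cE^\mu,\cD^\mu_\infty)$ is closable, with the same closure as $(\cE^\mu,\cP_0)$, and (A.1) holds.

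It remains to find a nonzero function orthogonal to $\cP$. Put $\sigma(z)=\sin(z^\alpha\sin\pi\alpha)$ and consider the signed measure
\[
\nu=\int_0^\infty\Pi_z\,\sigma(z)\,\lambda(dz).
\]
Since $|\sigma|\le1$, we have $d\nu=h\,d\mu$ with $|h|\le1$. For a ball $A$ of volume $b>0$,
\[
\nu(\xi(A)=0)=\int_0^\infty e^{-bz}\sigma(z)\,\lambda(dz).
\]
By uniqueness of Laplace transforms this does not vanish for all $b$. So $h\ne0$ in $L^2(\M,\mu)$.

For every integer $n\ge0$, the substitution $y=z^\alpha$ gives
\[
\int_0^\infty z^n\exp\{-e^{i\pi\alpha}z^\alpha\}\,dz
=\frac{(-1)^{n+1}}{\alpha}\,\Gamma\Big(\frac{n+1}{\alpha}\Big).
\]
Taking imaginary parts, we get $\int z^n\sigma(z)\lambda(dz)=0$. If $F\in\cP$, then $\int F\,d\Pi_z$ is a polynomial in $z$, as one sees by differentiating
$\int e^{\langle\phi,\xi\rangle}d\Pi_z=\exp\{z\int(e^\phi-1)\,dx\}$ at $\phi=0$. Since $F\in L^1(\M,\mu)$, Fubini's theorem yields
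\[
\int_\M Fh\,d\mu=\int_0^\infty\Big(\int_\M F\,d\Pi_z\Big)\sigma(z)\,\lambda(dz)=0 .
\]
Thus $h$ is orthogonal to $\cP$, and hence to $\cP^\mu$. As $\cD^\mu$ is dense in $L^2(\M,\mu)$, we conclude that $\cP^\mu\ne\cD^\mu$.
\qed

\begin{thebibliography}{99}

\bibitem{AKR1}
Albeverio, S., Kondratiev, Yu. G., R\"ockner, M.,
Analysis and geometry on configuration spaces,
J. Funct. Anal. {\bf 154}, 444--500 (1998).

\bibitem{AKR2}
Albeverio, S., Kondratiev, Yu. G., R\"ockner, M.,
Analysis and geometry on configuration spaces: the Gibbsian case,
J. Funct. Anal. {\bf 157}, 242--291 (1998).

\bibitem{BDOT}
Bachmayr, M., Dusson, G., Ortner, C., Thomas, J.,
Polynomial approximation of symmetric functions,
arXiv:2109.14771.

\bibitem{Dys}
Dyson, F. J.,
A Brownian-motion model for the eigenvalues of a random matrix,
J. Math. Phys. {\bf 3}, 1191--1198 (1962).

\bibitem{FOT}
Fukushima, M., Oshima, Y., Takeda, M.,
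Dirichlet Forms and Symmetric Markov Processes, 2nd ed.,
de Gruyter, 2011.

\bibitem{KT}
Katori, M., Tanemura, H.,
Noncolliding Brownian motion and determinantal processes,
J. Stat. Phys. {\bf 129}, 1233--1277 (2007).

\bibitem{Len}
Lenard, A.,
Correlation functions and the uniqueness of the state in classical statistical mechanics,
Commun. Math. Phys. {\bf 30}, 35--44 (1973).

\bibitem{Lub}
Lubinsky, D. S.,
A survey of weighted polynomial approximation with exponential weights,
Surv. Approx. Theory {\bf 3}, 1--105 (2007).

\bibitem{MR92}
Ma, Z.-M., R\"ockner, M.,
Introduction to the Theory of (Non-Symmetric) Dirichlet Forms,
Springer, 1992.

\bibitem{MR00}
Ma, Z.-M., R\"ockner, M.,
Construction of diffusions on configuration spaces,
Osaka J. Math. {\bf 37}, 273--314 (2000).

\bibitem{Meh}
Mehta, M. L.,
Random Matrices, 3rd ed., Elsevier, 2004.

\bibitem{O96}
Osada, H.,
Dirichlet form approach to infinite-dimensional Wiener processes with singular interactions,
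Commun. Math. Phys. {\bf 176}, 117--131 (1996).

\bibitem{O13a}
Osada, H.,
Interacting Brownian motions in infinite dimensions with logarithmic interaction potentials,
Ann. Probab. {\bf 41}, 1--49 (2013).

\bibitem{O13b}
Osada, H.,
Interacting Brownian motions in infinite dimensions with logarithmic interaction potentials II: Airy random point field,
Stochastic Process. Appl. {\bf 123}, 813--838 (2013).

\bibitem{OT}
Osada, H., Tanemura, H.,
Cores of Dirichlet forms related to random matrix theory,
Proc. Japan Acad. Ser. A Math. Sci. {\bf 90}, 145--150 (2014); arXiv:1405.4304.

\bibitem{PS}
Pr\"ahofer, M., Spohn, H.,
Scale invariance of the PNG droplet and the Airy process,
J. Stat. Phys. {\bf 108}, 1071--1106 (2002).

\bibitem{Roc}
R\"ockner, M.,
Stochastic analysis on configuration spaces: basic ideas and recent results,
arXiv:math/9803162.

\bibitem{Sos}
Soshnikov, A.,
Determinantal random point fields,
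Russian Math. Surveys {\bf 55}, 923--975 (2000).

\bibitem{Spo}
Spohn, H.,
Interacting Brownian particles: a study of Dyson's model,
in Hydrodynamic Behavior and Interacting Particle Systems,
IMA Vol. Math. Appl. {\bf 9}, 151--179, Springer, 1987.

\bibitem{Sti}
Stieltjes, T. J.,
Recherches sur les fractions continues,
Ann. Fac. Sci. Toulouse {\bf 8}, J1--J122 (1894).

\bibitem{Y}
Yoshida, M. W.,
Construction of infinite dimensional interacting diffusion processes through Dirichlet forms,
Probab. Theory Related Fields {\bf 106}, 265--297 (1996).

\end{thebibliography}

\end{document}
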